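\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill{\small$\blacksquare$}}

\begin{document}

\title{\LARGE \bf Depth-Free and Memoryless Visual Servoing for Every Scene From Ten Calibrated Features in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers regulating the full pose of a calibrated camera relative to a rigid target of completely unknown shape and depth. The controller uses only the current and desired bearings of matched feature points, which are assumed to remain measurable. We first show that if the desired features lie on no cubic curve, as is the case for ten features in general position, then away from the goal all the directions to it that are compatible with the two images lie in one open hemisphere. We then construct a continuous memoryless velocity law that never chooses among these directions. For every scene, including planar and critical ones, the position converges from every initial pose and the attitude converges from almost every initial attitude. With a small bias that depends only on the desired image, the convergence is exponential, and small image noise causes at most a proportional ultimate position error. Without the bias, the distance to the goal always decreases. For this last property the number ten is optimal: with nine features, no memoryless law has it on an open set of desired images.
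\end{abstract}

\section{Introduction}

A visual servo is taught by showing it the desired image, and ideally it should need to know nothing else about the target. The standard image-based scheme \cite{Espiau}, however, contains the depth of every feature point. Its stability is sensitive to errors in the depth distribution \cite{MMR}, and it can have spurious stable equilibria even when the depths are exact \cite{Colotti}. Recent certified regions of attraction are obtained by adding the pose error to the image error \cite{Hafez}, which presupposes that the pose is available.

Two lines of work aim at dispensing with depth. The first is based on passivity. Building on the depth-independent interaction matrix of \cite{Liu}, Wang \cite{Wang} shows that the kinematics of one feature point is passive with a depth-weighted storage function, and obtains adaptive tracking without inverting the estimated depth. A footnote in \cite{Wang} suggests that sufficiently many features would control the depths indirectly. Yet the analysis needs a Jacobian estimate of full row rank, which for a six-DOF manipulator allows at most three features (see also \cite{WangAut}), and three features do not determine the pose. Depth-weighted costs also give global homing when the attitude is supplied by a compass \cite{Tron}.

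The second line recovers the rotation and the direction of translation from the two images \cite{Basri,Taylor,MC}. Global convergence is then obtained provided that the recovered motion is the true one. This cannot be ensured for every scene, since two views of a plane generally have two interpretations, and two views of certain quadrics have three, however many features are used \cite{LH,Horn,Neg}. For targets known to be planar, the work in \cite{BM} gives a locally stable law that needs no depth, and that in \cite{MV} uses the mean of the two interpretations. The latter idea is the closest to ours. To our knowledge, no memoryless law has been shown to converge globally without an assumption on the scene.

In this paper, we start from the observation that a controller does not have to resolve the ambiguity. It only needs one velocity that is good for all the interpretations. We prove that such a velocity always exists if the desired features lie on no cubic curve (Theorem 1). This is a rank test on the desired image alone, and it can be met by ten features in an arbitrarily small part of the image. We then obtain a continuous law by projecting the origin onto a convex set in $\R^4$. With the distance to the goal as the storage function, the position converges globally for every scene. Adding a small multiple of the depth error to the storage function makes the convergence exponential and robust (Theorem 2). Finally, we show that nine features in general position are not enough for decreasing the distance (Theorem 3).

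In summary, the contribution is one feedback law, designed from the desired image only, that regulates the pose for all depths. It needs no depth estimate, Jacobian rank condition, excitation, compass, or test for planarity. The setting differs from that of \cite{Wang} in several respects: the camera is calibrated, the task is regulation, and the control input is a velocity. The global statements assume that the features remain measurable, and visibility constraints are not enforced.

\section{Kinematics and Two-View Constraints}

We consider a calibrated central camera and a rigid target with $N$ labeled feature points. Either of them may be carried by the manipulator, and we assume that their relative velocity can be commanded. Throughout, $S(y)$ is the matrix of the cross product with $y$, $|\cdot|$ is the Euclidean norm, and a plane means a plane through the origin unless otherwise stated.

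\subsection{Kinematics}

Attach to the target the frame that the camera has at the desired pose. In this frame, the $i$-th feature is located at $\rho_ib_i$, where the unit vector $b_i$ is its desired bearing and $\rho_i>0$ is its unknown depth along the viewing ray. We refer to $b=(b_1,\dots,b_N)$ as the \emph{desired image} and to $\rho=(\rho_1,\dots,\rho_N)$ as the \emph{scene}. Let $p\in\R^3$ be the camera position, and let $R\in SO(3)$ map target coordinates to camera coordinates. Then
\begin{equation}\label{kin}
\dot p=R^Tv,\qquad \dot R=-S(\omega)R
\end{equation}
where $v$ and $\omega$ are the translational and angular velocities in the camera frame. The goal is $p=0$, $R=I_3$.

For $p\ne0$, the direction to the goal in the camera frame is $e=-Rp/|p|$. The measured unit bearings $g=(g_1,\dots,g_N)$ satisfy
\begin{equation}\label{tri}
z_ig_i=R(\rho_ib_i-p)=\rho_iRb_i+|p|e,\qquad z_i=|\rho_ib_i-p|.
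\end{equation}
If $z_i=0$, we allow $g_i$ to be any unit vector. An image $g$ is called \emph{physical} if it arises in this way from some scene and some pose with $p\neq0$.

\emph{Assumption 1:} No nonzero cubic form on $\R^3$ vanishes at all of $b_1,\dots,b_N$.

Equivalently, the $N\times10$ matrix of the cubic monomials of the $b_i$ has rank ten. The assumption is in force except in Section III-E. Multiplying a quadratic form by a linear one gives the following consequence.

\emph{Property 1:} No nonzero quadratic form vanishes at all the $b_i$, even after those lying in one plane are discarded.

\subsection{Interpretations of an Image}

Taking the inner product of (\ref{tri}) with $g_i-Rb_i$ yields
\begin{equation}\label{dw}
|p|\,e^T(g_i-Rb_i)=\tfrac12(z_i+\rho_i)|g_i-Rb_i|^2 .
\end{equation}
The right side is a depth-weighted image error of the kind used in \cite{Wang,Tron}. If $R$ were known, the velocity $\sum_i(g_i-Rb_i)$ would thus decrease $|p|$ for all depths. Since $R$ is unknown, we call $(Q,u)$, with $Q\in SO(3)$ and $|u|=1$, an \emph{interpretation} of $g$ if for all $i$
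\begin{align}
g_i^T(u\times Qb_i)&=0\label{c1}\\
u^T(g_i-Qb_i)&\ge0\label{c2}\\
(u\times g_i)^T(u\times Qb_i)&\ge0.\label{c3}
\end{align}
These are the epipolar constraint and the closed form of the positive-depth constraints. By (\ref{tri}) and (\ref{dw}), the true pair $(R,e)$ is an interpretation. We denote by $\mathcal U(g)$ the compact set of the \emph{directions} $u$ of all the interpretations.

\emph{Property 2:} For an interpretation $(Q,u)$ and any $i$, either $Qb_i=-u$, or $g_i=\gamma Qb_i+\tau u$ with $\gamma,\tau\ge0$. Equality holds in (\ref{c2}) only if $g_i=Qb_i$.

\emph{Proof:} If $Qb_i=\pm u$, both claims follow from (\ref{c2}). Otherwise, (\ref{c1}) and (\ref{c3}) give the representation with $\gamma\ge0$. The rest follows from $\tau u^T(g_i-Qb_i)=(1+\gamma)(1-g_i^TQb_i)$. \eop

Two elementary algebraic facts are used repeatedly. Here and below, $x\in\R^3$ is an indeterminate.

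\emph{Property 3:}
\begin{enumerate}
\item Let $Q\in SO(3)$ and $|u|=1$. If $(Hx)^T(u\times Qx)\equiv0$, then $H=cQ+un^T$ for some $c\in\R$ and $n\in\R^3$. If in addition $H$ is a rotation, then $H=Q$ or $H=(2uu^T-I_3)Q$.
\item If a matrix has the form $cI_3+un^T+nu^T$ for three pairwise nonparallel vectors $u$, with $c$ and $n$ depending on $u$, then it is a multiple of $I_3$.
\end{enumerate}

\emph{Proof:} For 1), take coordinates with $Q=I_3$ and $u=[0,0,1]^T$. The identity $(Hx)_1x_2=(Hx)_2x_1$ gives $(Hx)_1=cx_1$ and $(Hx)_2=cx_2$. For a rotation, $c=\pm1$ and the third row is determined by the first two. For 2), the eigenvalues of $un^T+nu^T$ are $0$ and $u^Tn\pm|u||n|$, so $c$ is the middle eigenvalue of the given matrix and does not depend on $u$. The quadratic form $(u^Tx)(n^Tx)$ is therefore the same in the three cases. Having three distinct linear factors, it is zero. \eop

\emph{Property 4:} If $g$ is physical, then there is no rotation $H$ such that $g_i=Hb_i$ for all the $b_i$ outside some plane.

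\emph{Proof:} Otherwise, (\ref{c1}) for the true pair and Properties 1 and 3 give $H=R$ or $H=(2ee^T-I_3)R$. Take a retained feature with $Rb_i$ not parallel to $e$. The first case contradicts (\ref{tri}) and the second contradicts (\ref{c3}). \eop

\section{Depth-Free Control}

In this section, we design a law $(v,\omega)$ that is a function of $g$ and $b$ only. The control objective is to ensure $p\to0$ and $R\to I_3$ for every scene.

\subsection{Passivity Associated With the Distance to the Goal}

From (\ref{kin}) we have $d|p|/dt=-e^Tv$. The kinematics is thus passive from $v$ to $-e$ with the storage function $|p|$. The output $e$ is known only to belong to $\mathcal U(g)$, so negative feedback is possible exactly when the origin is outside the convex hull $\conv\mathcal U(g)$.

\emph{Theorem 1:} Under Assumption 1, if $g$ is not of the form $(Qb_1,\dots,Qb_N)$ with $Q\in SO(3)$, then $0\notin\conv\mathcal U(g)$. In particular, for every physical image, $\mathcal U(g)$ lies in an open hemisphere.

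\emph{Proof:} We first show that, for any image,
\begin{equation}\label{anti}
(Q,u),\ (Q',-u)\text{ are interpretations}\ \Longrightarrow\ Q'=Q\text{ and }g_i=Qb_i\ \forall i.
\end{equation}
If $u\times g_i\neq0$, then $u\times Qb_i$ and $u\times Q'b_i$ are nonnegative multiples of it. If $g_i=\pm u$, one of them is zero by (\ref{c2}). In all cases they are parallel and have a nonnegative inner product. Properties 1 and 3 then give $Q'=Q$, the half-turn being excluded by the sign. Now (\ref{c2}) holds with equality, and Property 2 gives (\ref{anti}).

Hence, under the hypothesis of the theorem, distinct directions are nonparallel. If there are at most two directions, we are done. Suppose that there are at least three. Associate with each interpretation the essential matrix $E=S(u)Q$, which has rank two and the left null vector $u$. Fix two interpretations with $u_1\ne u_2$ and define
$$W(x)=E_1x\times E_2x .$$
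This quadratic vector is not identically zero, since $E_1$ and $E_2$ have different ranges. For any interpretation, the vectors $E_1b_i$, $E_2b_i$, and $Eb_i$ are orthogonal to $g_i$ by (\ref{c1}). The cubic form $W(x)^TEx$ thus vanishes at every $b_i$, and Assumption 1 gives
\begin{equation}\label{syz}
W(x)^TEx\equiv0 .
\end{equation}

\emph{Case (a): the entries of $W$ have a nonconstant common factor.} If their greatest common factor were quadratic, (\ref{syz}) would give a common left null vector of $E_1$ and $E_2$. It is therefore linear, and $W(x)$ is a linear form times $Hx$ for some matrix $H\ne0$. By (\ref{syz}) and Property 3, $H=cQ+un^T$ for every interpretation, so that
$$HH^T=c^2I_3+u\tilde n^T+\tilde nu^T,\qquad \tilde n=cQn+\tfrac12|n|^2u .$$
As there are three directions, $HH^T$ is a multiple of $I_3$, and we may rescale $H$ to be a rotation. Every interpretation then satisfies
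\begin{equation}\label{casea}
Q=H\quad\text{or}\quad Q=(2uu^T-I_3)H .
\end{equation}
In both cases $u^TQ=u^TH$. By (\ref{c2}) and Property 2, the fixed vector $\sum_i(g_i-Hb_i)$ has a positive inner product with every direction.

\emph{Case (b): the entries of $W$ are coprime.} By (\ref{syz}), the quadratic vectors $Ex\times E_2x$ and $E_1x\times Ex$ are parallel to $W(x)$. By coprimeness they equal $c_1W(x)$ and $c_2W(x)$ for constants $c_1,c_2$. Then $(E-c_1E_1-c_2E_2)x$ is parallel to both $E_1x$ and $E_2x$, and hence
\begin{equation}\label{caseb}
E=c_1E_1+c_2E_2 .
\end{equation}
Consider any third direction $u_3$, for which $c_1c_2\ne0$. Suppose that $u_3=y_1u_1+y_2u_2$, where necessarily $y_1y_2\ne0$. Then
$$0=u_3^TE_3=y_2c_1u_2^TE_1+y_1c_2u_1^TE_2 .$$
On the plane $u_2^TE_1x=0$, both $E_1x$ and $E_2x$ are therefore orthogonal to $u_1$ and $u_2$. So $W$ vanishes on this plane, contrary to coprimeness. Thus $u_1,u_2,u_3$ are linearly independent.

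It remains to exclude a fourth direction. If there were one, the cubic expression $2EE^TE-\tr(EE^T)E$ would vanish at four pairwise nonproportional members of the family (\ref{caseb}), and hence on the whole family. Each member would then have two equal singular values and a zero one, so that
$$Z(E)=\tfrac12\tr(EE^T)I_3-EE^T$$
would be positive semidefinite for all $c_1,c_2$. Note that $Z(E_k)=u_ku_k^T$, and let $n=u_1\times u_2$. The nonnegative quadratic form $n^TZ(E)n$ in $(c_1,c_2)$ vanishes at $(1,0)$ and $(0,1)$, and so it is zero. This gives $n^Tu_3=0$, a contradiction. Hence $\mathcal U(g)$ consists of three linearly independent vectors.

The last statement follows from Property 4 and the compactness of $\mathcal U(g)$. \eop

\emph{Remark 1:} The twofold planar ambiguity, the threefold quadric ambiguity, and the cubic equations of essential matrices are classical \cite{LH,Maybank}. The division into two cases follows the theory of locally linearly dependent operators \cite{BS}. What Theorem 1 adds is that the competing directions never surround the origin, even in degenerate configurations.

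\subsection{Control Law}

The set $\mathcal U(g)$ depends discontinuously on $g$, and it is usually empty when there is noise. We therefore let every pair $(Q,u)$ take part in the law, together with a measure of its misfit. With $[y]_-=\max\{-y,0\}$, define the misfit and the parallax as
\begin{align*}
\chi(g;Q,u)&=\sum_i\Big(|g_i^T(u\times Qb_i)|+[u^T(g_i-Qb_i)]_-+[(u\times g_i)^T(u\times Qb_i)]_-\Big)\\
\epsilon(g)&=\min_{Q\in SO(3)}\Big(\sum_i|g_i-Qb_i|^2\Big)^{1/2}.
\end{align*}
Let $\bar b=(1/N)\sum_ib_i$, and let $\beta\in[0,1/2]$ be a design constant. For $\epsilon(g)>0$, define the compact convex set
\begin{equation}\label{hull}
\mathcal C(g)=\conv\left\{\begin{bmatrix}u+\beta Q\bar b\\ \chi(g;Q,u)/\epsilon(g)\end{bmatrix}:\ Q\in SO(3),\ |u|=1\right\}\subset\R^4 .
\end{equation}
Let $w(g)\in\R^3$ consist of the first three entries of the point of $\mathcal C(g)$ nearest to the origin, and let the \emph{margin} $m(g)$ be the norm of that point. The use of a nearest point as a common descent direction is standard in multiobjective optimization \cite{FS}. We propose the control law
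\begin{align}
v&=\alpha\,\epsilon(g)\,w(g)\label{lawv}\\
\omega&=\alpha\sum_i\tilde b_i\times g_i,\qquad \tilde b_i=\Big(\sum_jb_jb_j^T\Big)^{-1}b_i\label{laww}
\end{align}
where $\alpha>0$, and $v=0$ when $\epsilon(g)=0$.

The set (\ref{hull}) varies continuously in the Hausdorff metric, so $w$ and $m$ are continuous where $\epsilon>0$. Since $|w|\le1+\beta$, the law is continuous at every image. Rotating all the $g_i$ rotates $w$ in the same way and leaves $\epsilon$ and $m$ unchanged. Consequently, the closed-loop equation for $p$ does not involve $R$.

Consider the storage function
\begin{equation}\label{V}
V=|p|-\beta\bar b^Tp,\qquad (1-\beta)|p|\le V\le(1+\beta)|p| .
\end{equation}
The quantity $-\bar b^Tp$ is, up to the factor $|\bar b|$, the error in the depth of the target along the mean desired bearing. For $p\ne0$ we have $\dot V=-(e+\beta R\bar b)^Tv$. Every point of $\mathcal C(g)$ has an inner product of at least $m^2$ with the nearest point, and the true pair contributes a point whose last entry is zero. Therefore, for every scene,
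\begin{equation}\label{diss}
\dot V\le-\alpha\,\epsilon(g)\,m(g)^2 .
\end{equation}

Since $\chi\ge0$, the margin is zero only if a convex combination of the vectors $u+\beta Q\bar b$ over \emph{interpretations} is zero. For $\beta=0$, Theorem 1 thus gives $m>0$ at every physical image. It does not give a uniform bound, because three directions can become nearly coplanar as the goal is approached (see Section IV). The bias $\beta$ is introduced for this reason.

\subsection{Uniformity of the Margin}

We first describe the limit of the problem at the goal. A \emph{flow} is a tuple $f=(f_1,\dots,f_N)$ with $f_i^Tb_i=0$. It is \emph{rotational} if $f_i=\Omega\times b_i$ for all $i$ and some $\Omega\in\R^3$. With $\Pi_i=I_3-b_ib_i^T$, it is \emph{physical} if
$$f_i=\Omega\times b_i+\lambda_i\Pi_ie,\qquad \lambda_i>0,\quad |e|=1 .$$
A pair $(\Omega,u)$ with $|u|=1$ is an interpretation of $f$ if the vectors $h_i=f_i-\Omega\times b_i$ satisfy
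\begin{equation}\label{d}
h_i^T(u\times b_i)=0,\qquad h_i^Tu\ge0 .
\end{equation}
If $b_i$ is not parallel to $u$, this means that $h_i=\tau\Pi_iu$ with $\tau\ge0$. Define
$$q_{\Omega,u}(x)=(\Omega\times x)^T(u\times x)=(\Omega^Tu)|x|^2-(\Omega^Tx)(u^Tx).$$
This form is nonzero when $\Omega$ and $u$ are nonzero. By Property 1 and compactness, there is $\kappa>0$ such that
\begin{equation}\label{kappa}
\max_i|q_{\Omega,u}(b_i)|\ge\kappa|\Omega||u|,\qquad\forall\,\Omega,u\in\R^3.
\end{equation}
Property 4 has an analog for flows: \emph{a physical flow is not rotational, even after the features in one plane are discarded}. Indeed, if $f_i=\Omega'\times b_i$ at the retained features, then $q_{\Omega'-\Omega,e}$ vanishes there. Hence $\Omega'=\Omega$, and all the retained $b_i$ are parallel to $e$, contrary to Property 1.

\emph{Proposition 1:} Let $g^n$ be images with $0<\epsilon_n=\epsilon(g^n)\to0$, rotated so that $|g^n-b|=\epsilon_n$, and let $\chi(g^n;Q_n,u_n)=o(\epsilon_n)$. Then, along a subsequence,
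$$(g^n-b)/\epsilon_n\to f,\qquad (Q_n-I_3)/\epsilon_n\to S(\Omega),\qquad u_n\to u$$
where $f$ is a nonrotational flow and $(\Omega,u)$ is an interpretation of $f$.

\emph{Proof:} A limit $f$ has unit norm. It is orthogonal to all the rotational flows since $I_3$ attains the minimum defining $\epsilon_n$, and so it is nonrotational. A limit $(Q,u)$ of $(Q_n,u_n)$ is an interpretation of $b$ itself, and Properties 1 and 3 with (\ref{c3}) give $Q=I_3$. By hypothesis,
\begin{equation}\label{small}
(g_i^n-Q_nb_i)^T(u_n\times Q_nb_i)=o(\epsilon_n).
\end{equation}
Let $\theta_n\to0$ be the rotation angle of $Q_n$. If $\theta_n/\epsilon_n$ were unbounded, dividing (\ref{small}) by $\theta_n$ would give a unit vector $\Omega$ with $q_{\Omega,u}(b_i)=0$ for all $i$, contrary to (\ref{kappa}). So $\theta_n=O(\epsilon_n)$. Dividing (\ref{small}) and the second term of $\chi$ by $\epsilon_n$ now gives (\ref{d}). \eop

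\emph{Proposition 2:} The directions of the interpretations of a nonrotational flow lie in one plane. Suppose that three interpretations have pairwise nonparallel directions and $\sum_k\mu_ku_k=0$ with $\mu_k>0$. Then the vector
$$a=\sum_k\mu_k\Omega_k\times u_k$$
is normal to this plane and satisfies
\begin{equation}\label{aprop}
a^T\bar b>0,\qquad \sum_k\mu_kS(u_k)S(\Omega_k)=-\tfrac12S(a).
\end{equation}

\emph{Proof:} Suppose first that three directions $u_k$ are linearly independent, and define a quadratic vector $W$ by $u_k^TW(x)=q_{\Omega_k,u_k}(x)$. By (\ref{d}), $W(b_i)=b_i\times f_i$. Hence $x^TW(x)\equiv0$ by Assumption 1. The gradient of this identity is $3W+x\times\operatorname{curl}W=0$, so that $W(x)=x\times Hx$ for some matrix $H$. Property 3 with $Q=I_3$ gives $H-S(\Omega_k)=c_kI_3+u_kn_k^T$, and its second part shows that $H+H^T$ is a multiple of $I_3$. The relation $b_i\times f_i=b_i\times Hb_i$ then makes $f$ rotational, a contradiction.

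Now let $\sum_k\mu_ku_k=0$ and $A=\sum_k\mu_k\Omega_ku_k^T$. By (\ref{d}), the form $\sum_k\mu_kq_{\Omega_k,u_k}(x)=(\tr A)|x|^2-x^TAx$ vanishes at every $b_i$, and hence identically. Taking the trace gives $\tr A=0$. Thus $A$ is skew-symmetric and equals $-S(a)/2$. Since $S(u)S(\Omega)=\Omega u^T-(\Omega^Tu)I_3$, the second relation in (\ref{aprop}) follows. As $A$ annihilates the normal of the plane, $a$ is parallel to that normal. Finally, with $h_i^k=f_i-\Omega_k\times b_i$, we have
$$a^Tb_i=\sum_k\mu_ku_k^Th_i^k\ge0 .$$
If $a^T\bar b=0$, every term is zero, and so $h_i^k=0$ whenever $b_i$ is not parallel to $u_k$. This gives $\Omega_1=\Omega_2$ and makes $f$ rotational, again a contradiction. \eop

\emph{Proposition 3:} There is $c_0>0$, depending only on $b$, such that any two directions $u,u'$ of one physical image, or of one physical flow, satisfy $|u+u'|\ge c_0$.

\emph{Proof:} Let $(Q,u)$ and $(Q',u')$ interpret a physical image, with $u\ne u'$. We may rotate the image so that $Q=I_3$. Put $D_i(y)=\det[b_i,Q'b_i,y]$. If $b_i=-u$ or $Q'b_i=-u'$, then $D_i(u)D_i(u')=0$. Otherwise, Property 2 gives
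\begin{equation}\label{two}
g_i=\gamma b_i+\tau u=\gamma'Q'b_i+\tau'u'
\end{equation}
with nonnegative coefficients, and so $\tau D_i(u)=\tau'D_i(u')$. If $\tau=\tau'=0$, then $Q'b_i=b_i$ and $D_i=0$. In every case $D_i(u)D_i(u')\ge0$, which implies
\begin{equation}\label{pair}
|D_i(u-u')|\le|D_i(u+u')|\le|Q'b_i-b_i|\,|u+u'| .
\end{equation}
Moreover, $Q'\ne I_3$. Otherwise, (\ref{two}) would give $g_i=b_i$ for every $b_i$ outside a plane containing $u$ and $u'$, contrary to Property 4.

Suppose that $u+u'\to0$ along a sequence of such data, and pass to a convergent subsequence. By (\ref{anti}) for the limit image, $Q'\to I_3$. Dividing (\ref{pair}) by the rotation angle of $Q'$ gives, in the limit, $q_{\Omega,u}(b_i)=0$ for all $i$ and some unit vector $\Omega$. This contradicts (\ref{kappa}).

For two interpretations of a physical flow with $u\ne u'$, let $\Delta=\Omega'-\Omega$. Unless $b_i$ is parallel to $u$ or $u'$, we have $\Delta\times b_i=\tau\Pi_iu-\tau'\Pi_iu'$ with $\tau,\tau'\ge0$. The preceding sign argument, applied to $D_i(y)=q_{\Delta,y}(b_i)$, gives $|q_{\Delta,u-u'}(b_i)|\le|\Delta||u+u'|$. The analog of Property 4 gives $\Delta\ne0$. Hence $|u+u'|\ge\kappa|u-u'|$, and the claim follows from $|u+u'|^2+|u-u'|^2=4$. \eop

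\emph{Proposition 4:} There is $\beta_0\in(0,1/2]$, depending only on $b$, with the following property. For every $\beta\in(0,\beta_0]$ and every scene, there are $m_0,c_1>0$ such that at all the poses with $p\ne0$
\begin{equation}\label{unif}
m(g)\ge m_0,\qquad \epsilon(g)\ge c_1\min\{|p|,1\}.
\end{equation}

\emph{Proof:} \emph{Step 1: if $0<\beta<c_0/2$, then $-\beta\bar b$ is not a convex combination of directions of a physical flow.} Consider finitely many directions. By Proposition 2 they lie on a great circle. If their convex hull omits the origin, they lie on an arc shorter than a half-circle, with two of them, $u$ and $u'$, as its endpoints. Every point of the hull then has a norm of at least $|u+u'|/2\ge c_0/2>\beta|\bar b|$. If the hull contains the origin, then, since no two directions are opposite, three of them satisfy the hypothesis of Proposition 2. The hull is then orthogonal to $a$, while $\bar b$ is not.

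\emph{Step 2: for all sufficiently small $\beta>0$, we have $m>0$ at every physical image of every scene.} Otherwise, by Carath\'eodory's theorem, there are $\beta_n\downarrow0$, physical images $g^n$, interpretations $(Q_k^n,u_k^n)$, and convex weights $\nu_k^n$ such that
\begin{equation}\label{bad}
\sum_{k=1}^4\nu_k^nu_k^n=-\beta_n\sum_{k=1}^4\nu_k^nQ_k^n\bar b .
\end{equation}
Pass to a convergent subsequence. The limit image has the origin in the hull of its directions, and so $\epsilon_n=\epsilon(g^n)\to0$ by Theorem 1. Rotate the images as in Proposition 1. We obtain interpretations $(\Omega_k,u_k)$ of a nonrotational flow, and the hull of their directions contains the origin. These directions are coplanar by Proposition 2, and no two are opposite by Proposition 3. Hence three of them, say $u_1,u_2,u_3$, are pairwise nonparallel and satisfy $\sum_k\mu_ku_k=0$ with $\mu_k>0$. Let $a$ be as in Proposition 2.

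For large $n$, the image $g^n$ has at least three directions. Along a subsequence, it falls always under Case (a) or always under Case (b) of the proof of Theorem 1. In Case (a), the rotations $Q_1^n,Q_2^n,Q_3^n$ satisfy (\ref{casea}) and all tend to $I_3$. As the limit directions are pairwise nonparallel, the three rotations must be equal for large $n$. Then $\Omega_1=\Omega_2=\Omega_3$ and $a=0$, contrary to (\ref{aprop}).

In Case (b), (\ref{caseb}) gives a nontrivial relation $\sum_{k=1}^3\mu_k^nS(u_k^n)Q_k^n=0$. Any normalized limit of it is a linear relation among $u_1,u_2,u_3$, so we may scale it so that $\mu_k^n\to\mu_k$. Let $y_n=\sum_k\mu_k^nu_k^n$. Using (\ref{aprop}), we obtain
$$\frac{S(y_n)}{\epsilon_n}=-\sum_{k=1}^3\mu_k^nS(u_k^n)\frac{Q_k^n-I_3}{\epsilon_n}\to\frac12S(a).$$
Together with (\ref{bad}), this shows that there are five nontrivial nonnegative combinations of vectors of $\mathcal U(g^n)$ that tend to
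$$u_1,\quad u_2,\quad u_3,\quad a/2,\quad -\bar b .$$
The first three surround the origin in their plane, and the last two lie strictly on opposite sides of it. The origin is thus interior to the hull of the five vectors. For large $n$ we get $0\in\conv\mathcal U(g^n)$, contrary to Theorem 1.

\emph{Step 3: uniformity.} Choose $\beta_0$ so that Steps 1 and 2 apply, and fix $\beta\in(0,\beta_0]$ and a scene. We may take $R=I_3$. It suffices to show that neither $m$ nor $\epsilon/\min\{|p|,1\}$ tends to zero along a sequence $p_n\ne0$. Passing to a subsequence, we assume that the images converge, that $-p_n/|p_n|\to e$, and that one of the following occurs.

If $p_n$ tends to a nonzero point, the limit image is physical, and Property 4, Step 2, and continuity apply.

If $|p_n|\to\infty$, the limit image has $g_i=e$ for all $i$, and so $\epsilon>0$ there. Its only direction is $e$. Indeed, (\ref{c1}) for $u$ not parallel to $e$ would make the $b_i$ coplanar, and (\ref{c2}) for $u=-e$ would make them equal. Thus $m\ge1-\beta$ at the limit.

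If $p_n\to0$, then $g_i^n=b_i+|p_n|\Pi_ie/\rho_i+o(|p_n|)$. Hence $\epsilon_n/|p_n|$ tends to the distance from this physical flow to the rotational flows, which is positive. After the rotation in Proposition 1, the limit flow $f$ is again physical. Suppose that $m(g^n)\to0$. Write the nearest point of $\mathcal C(g^n)$ as a convex combination of five generators in (\ref{hull}), and let the weights converge. The generators with a positive limit weight have $\chi=o(\epsilon_n)$, and the others contribute nothing to the limit of the first three entries. By Proposition 1, $-\beta\bar b$ is a convex combination of directions of $f$, contrary to Step 1. \eop

\subsection{Convergence of the Closed-Loop System}

The closed-loop vector field is bounded, and it is continuous except where the camera center coincides with a feature point. At these finitely many positions, we admit every convex combination of the velocities given by all the values of the undefined bearing. Solutions then exist for all $t\ge0$ \cite{AC}. We do not assume that they are unique.

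\emph{Theorem 2:} Let Assumption 1 hold, let the bearings be measurable at all poses, and let $\alpha>0$ and $0\le\beta\le\beta_0$. For every scene, the system (\ref{kin}) under the control law (\ref{lawv}) and (\ref{laww}) has the following properties.
\begin{enumerate}
\item Every solution satisfies $|p(t)|\le\frac{1+\beta}{1-\beta}|p(0)|$ and $p\to0$. If $\beta=0$, then $d|p|/dt<0$ whenever $p\ne0$.
\item The desired pose is stable. For each solution $p(\cdot)$ of the position equation, we have $R\to I_3$ and $g\to b$ for all $R(0)$ outside a set of measure zero.
\item If $\beta>0$, the convergence in 1) and 2) is exponential, at a rate that depends on the scene.
\item If $\beta>0$, there is $\eta>0$, depending on the scene and on $\beta$, such that the following holds. Let the law be evaluated at unit bearings $\hat g$ with $|\hat g-g|\le\delta\le\eta$, and let the actual translational velocity differ from the command by $s\in{\cal L}_2$. Then, whatever the angular velocity is, $\limsup_{t\to\infty}|p(t)|\le3\delta/\eta$.
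\end{enumerate}

\emph{Proof:} By Property 4, Theorem 1, and Proposition 4, the product $\epsilon m^2$ is positive for $p\ne0$. It is bounded away from zero when $p$ ranges over a compact set that omits the origin, because the corresponding images form a compact set of physical images. Statement 1) now follows from (\ref{V}) and (\ref{diss}). If $\beta>0$, then (\ref{unif}) gives $\dot V\le-c\min\{V,1\}$ for some $c>0$, and so $p\to0$ exponentially.

For the attitude, let $B(t)=\sum_iR^Tg_i\tilde b_i^T$. This matrix depends only on the position trajectory, and $B=I_3+O(|p|)$. The law (\ref{laww}) is the gradient ascent of $\tr(RB)$ on $SO(3)$ with the gain $\alpha$. If $y$ is a unit quaternion of $R$, then $\tr(RB)=y^TK(B)y$, where the symmetric matrix $K(B)$ is linear in $B$ and $K(I_3)=\operatorname{diag}(3,-1,-1,-1)$ (see, e.g., \cite{HornQ}). Thus $\dot y=(\alpha/2)[Ky-(y^TKy)y]$, and $y$ is the normalization of a solution of the linear system
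$$\dot Y=\tfrac{\alpha}{2}K(B(t))Y .$$
The angle $\vartheta\in[0,\pi/2]$ between $Y$ and the first coordinate axis, which is half the rotation angle of $R$, satisfies
\begin{equation}\label{att}
\dot\vartheta=-\alpha\sin2\vartheta+O(|p|)
\end{equation}
almost everywhere. Since $p\to0$, either $\vartheta\to0$, in which case $|Y|\to\infty$, or $\vartheta\to\pi/2$, in which case $Y\to0$. The solutions with $Y\to0$ form a linear subspace. It is a proper subspace, since a solution with $\vartheta=0$ at a sufficiently late time stays in $\vartheta<\pi/4$. The corresponding initial attitudes therefore have measure zero. Equation (\ref{att}) and 1) also give stability, and they give exponential convergence of $\vartheta$ when $p$ converges exponentially. This proves 2) and 3).

For 4), let $L$ be a Lipschitz constant of $\chi$ in $g$, and mark the quantities evaluated at $\hat g$ with a hat. By (\ref{unif}), we can choose $\eta$ so that $\delta\le\eta\min\{|p|,1\}$ implies $\delta\le\epsilon/2$ and $L\delta/\epsilon\le m_0/16$. In this region $\epsilon/2\le\hat\epsilon\le2\epsilon$, and so $\chi/\epsilon\le2\hat\chi/\hat\epsilon+L\delta/\epsilon$ for every $(Q,u)$. Comparing the same convex combination in $\mathcal C(g)$ and $\mathcal C(\hat g)$ gives $m_0\le2\hat m+L\delta/\epsilon$, and hence $\hat m\ge m_0/4$. For the true pair, $\hat\chi/\hat\epsilon\le2L\delta/\epsilon\le m_0/8$. Therefore
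$$(e+\beta R\bar b)^T\hat w\ge\hat m^2-\hat m\,m_0/8\ge m_0^2/32 .$$
It follows that, for some $c>0$,
$$\dot V\le-c\min\{V,1\}+2|s|\qquad\text{whenever }V>3\delta/(2\eta).$$
Fix $\ell>3\delta/(2\eta)$. By Young's inequality, there are $c',c''>0$ such that $\dot V\le-c'+c''|s|^2$ whenever $V\ge\ell$. Since $s\in{\cal L}_2$, we obtain $\limsup V\le\ell$. The conclusion follows from $|p|\le2V$. \eop

\emph{Remark 2:}
\begin{enumerate}
\item With $\delta=0$, statement 4) is the separation property of \cite{Wang} for the position loop. Any joint servo with a square-integrable velocity error in the camera frame preserves the convergence of the position.
\item Exceptional initial attitudes cannot be avoided by a continuous memoryless law, owing to the topology of $SO(3)$ \cite{BB}. If the camera has a limited field of view that contains the desired features in its interior, stability keeps them in view for small initial errors.
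\item The constant $\beta_0$ is obtained by compactness and we give no formula for it, whereas $\beta=0$ needs no tuning. Evaluating (\ref{lawv}) involves a global search over the five-dimensional set of pairs $(Q,u)$. Its real-time implementation is not addressed here.
\end{enumerate}

\subsection{The Number of Features}

Assumption 1 requires $N\ge10$. For laws that always decrease the distance, this number cannot be lowered by a genericity assumption on the desired image.

\emph{Theorem 3:} Let $N\le9$. In every open cap of the unit sphere, there is a nonempty open set of desired images with the following property. For any law $v=v(g,b)$, continuous or not, there are a scene and a pose with $p\ne0$ at which $d|p|/dt\ge0$.

\emph{Proof:} It suffices to treat $N=9$, since features can be deleted afterward. We construct three scenes and poses that give the same current image and whose true directions satisfy $\sum_k\mu_ku_k=0$ with $\mu_k>0$. The common command $v$ then has $u_k^Tv\le0$ for some $k$.

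Let $d$ be the center of the cap. Take pairwise nonparallel unit vectors $u_1,u_2,u_3$ orthogonal to $d$ with $\sum_k\mu_ku_k=0$ and $\mu_k>0$, and take rotations $Q_k$. Define
$$n_k=Q_k^Td,\qquad l_k=\mu_kQ_k^T(d\times u_k),\qquad \psi(x)=\sum_k\frac{l_k^Tx}{n_k^Tx}.$$
For a unit vector $x$ with all $n_k^Tx>0$, the points $y_k=Q_kx/(n_k^Tx)$ lie in the affine plane $d^Ty=1$. The three lines $y_k+\R u_k$ have a common point $y$ exactly when $\psi(x)=0$. Call such an $x$ \emph{admissible} if $y=y_k+\tau_ku_k$ with all $\tau_k>0$. By (\ref{tri}), a feature with the desired bearing $x$ and the depth $1/(\tau_kn_k^Tx)$ is then seen from the pose $R=Q_k$, $p=-Q_k^Tu_k$ along $y/|y|$, for each $k$. So we need all the nine features to be admissible.

Start with $\mu_k=1$, and let $Q_k$ fix $d\times u_k$ and map $d$ to $d\cos\theta_k-u_k\sin\theta_k$, where the angles $\theta_k\in(0,\pi/2)$ are not all equal. Then $d$ is admissible with $\tau_k=\tan\theta_k$, and
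$$\nabla\psi(d)=\sum_k\frac{d\times u_k}{\cos\theta_k}\ne0 .$$
Hence the cap contains an arc of admissible bearings, and this persists under small changes of the parameters.

As parameters we use the pairs $(n_k,l_k)$, subject only to $|n_k|=1$ and $l_k^Tn_k=0$. They form a connected analytic manifold. Near the starting point, they determine $\mu_k=|l_k|$, a continuous choice of the $u_k$, and then the $Q_k$. Consider the map from this manifold to the cubic forms given by
$$\Gamma(x)=\sum_k(l_k^Tx)\prod_{j\ne k}n_j^Tx=\psi(x)\prod_jn_j^Tx .$$
We compute its rank at a point where the $n_k$ are the coordinate vectors, writing $l_{jk}$ for the $k$-th entry of $l_j$. Varying the $l_k$ gives the six monomials $x_j^2x_k$ with $j\ne k$. Tilting $n_j$ toward $n_k$, while keeping $l_j$ orthogonal to it, gives modulo these monomials
$$(l_{kj}-l_{jk})x_1x_2x_3+l_{ik}x_k^3,\qquad\{i,j,k\}=\{1,2,3\}.$$
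If $l_{21}=2$ and the other five off-diagonal entries equal one, these forms span the remaining four monomials. The map thus has rank ten at one point and, by analyticity, on an open dense set.

After a small change of the starting parameters, the map is therefore a submersion and $\Gamma$ is irreducible. By B\'ezout's theorem, only the multiples of $\Gamma$ vanish on the admissible arc among cubic forms. Hence the arc contains nine points that impose independent conditions on cubic forms. Any nine bearings sufficiently close to them lie on a cubic close to $\Gamma$. This cubic is realized by nearby parameters, for which the nine bearings are admissible by continuity. \eop

\section{An Illustrative Example}

We give an exact example of the ambiguity that the law has to handle. Let $d$ be a unit vector, let $r_1,r_2,r_3$ be unit vectors orthogonal to $d$ at mutual angles of $120^\circ$, and let $t_k=d\times r_k$. For $0<\phi<\pi/6$, take
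$$u_k=r_k\cos\phi+d\sin\phi$$
and let $Q_k$ fix $t_k$ and map $d$ to $d\cos2\phi-r_k\sin2\phi$. A direct calculation gives
$$E_k=(dt_k^T-t_kd^T)\cos\phi-(t_kr_k^T+r_kt_k^T)\sin\phi$$
and so $E_1+E_2+E_3=0$. Every desired bearing $b_i$ near $d$ thus has a current bearing near $d$, parallel to $E_1b_i\times E_2b_i$, that satisfies all three epipolar constraints. Since $d=Q_kd+2u_k\sin\phi$, the three depths are positive for $b_i$ sufficiently near $d$. Hence every sufficiently narrow desired image around $d$, with any number of features, has three scenes and poses that produce the same current image.

For $\phi=10^\circ$, we have $u_j^Tu_k=\sin^2\phi-\frac12\cos^2\phi\approx-0.45$ for $j\ne k$. A controller that selects one interpretation and moves along its direction therefore moves away from the goal in the other two scenes. A unit velocity along $d$ decreases the distance in all three at the rate $\sin\phi\approx0.17$, in agreement with Theorem 1. This rate tends to zero with $\phi$, that is, as the displacement becomes small relative to the depths. With $\beta>0$ and $\bar b$ close to $d$, the same velocity decreases $V$ at a rate close to $\sin\phi+\beta\cos2\phi$, which does not tend to zero.

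\section{Conclusion}

In this paper, we have studied pose regulation with a calibrated camera when nothing is known about the scene. If the desired features lie on no cubic curve, all the interpretations of the two images share a direction of descent. This yields one continuous memoryless law that, for every scene and as long as the features are measured, converges globally in position and almost globally in attitude. A depth-related term in the storage function makes the convergence exponential and makes the position loop robust to image noise and servo errors. Ten features in general position are sufficient for decreasing the distance monotonically, and nine are not. It remains open whether fewer features suffice for a continuous memoryless law that may increase the distance, and whether visibility constraints can be enforced globally.

\begin{thebibliography}{99}

\bibitem{Espiau} B. Espiau, F. Chaumette, and P. Rives, ``A new approach to visual servoing in robotics,'' \emph{IEEE Trans. Robot. Autom.}, vol. 8, no. 3, 1992.

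\bibitem{MMR} E. Malis, Y. Mezouar, and P. Rives, ``Robustness of image-based visual servoing with a calibrated camera in the presence of uncertainties in the three-dimensional structure,'' \emph{IEEE Trans. Robot.}, vol. 26, no. 1, 2010.

\bibitem{Colotti} A. Colotti \emph{et al.}, ``Determination of all stable and unstable equilibria for image-point-based visual servoing,'' \emph{IEEE Trans. Robot.}, vol. 40, 2024.

\bibitem{Hafez} A. H. Abdul Hafez, ``Convergence of hybrid visual servoing as a gradient flow: Weight thresholds and certified regions of attraction,'' arXiv:2611.39273, 2026.

\bibitem{Liu} Y.-H. Liu, H. Wang, C. Wang, and K. K. Lam, ``Uncalibrated visual servoing of robots using a depth-independent interaction matrix,'' \emph{IEEE Trans. Robot.}, vol. 22, no. 4, 2006.

\bibitem{Wang} H. Wang, ``Passivity-based adaptive control for visually servoed robotic systems,'' arXiv:1506.08762, 2015.

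\bibitem{WangAut} H. Wang, ``Adaptive visual tracking for robotic systems without image-space velocity measurement,'' \emph{Automatica}, vol. 55, 2015.

\bibitem{Tron} R. Tron and K. Daniilidis, ``Technical report on optimization-based bearing-only visual homing with applications to a 2-D unicycle model,'' arXiv:1402.3584, 2014.

\bibitem{Basri} R. Basri, E. Rivlin, and I. Shimshoni, ``Visual homing: Surfing on the epipoles,'' \emph{Int. J. Comput. Vis.}, vol. 33, no. 2, 1999.

\bibitem{Taylor} C. J. Taylor and J. P. Ostrowski, ``Robust vision-based pose control,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2000.

\bibitem{MC} E. Malis and F. Chaumette, ``Theoretical improvements in the stability analysis of a new class of model-free visual servoing methods,'' \emph{IEEE Trans. Robot. Autom.}, vol. 18, no. 2, 2002.

\bibitem{LH} H. C. Longuet-Higgins, ``Double and triple ambiguities in the interpretation of two views of a scene,'' in \emph{Proc. Alvey Vision Conf.}, 1987.

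\bibitem{Horn} B. K. P. Horn, ``Motion fields are hardly ever ambiguous,'' \emph{Int. J. Comput. Vis.}, vol. 1, 1987.

\bibitem{Neg} S. Negahdaripour, ``Critical surface pairs and triplets,'' \emph{Int. J. Comput. Vis.}, vol. 3, 1989.

\bibitem{BM} S. Benhimane and E. Malis, ``Homography-based 2D visual servoing,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2006.

\bibitem{MV} E. Malis and M. Vargas, ``Deeper understanding of the homography decomposition for vision-based control,'' INRIA Research Report 6303, 2007.

\bibitem{Maybank} S. Maybank, \emph{Theory of Reconstruction from Image Motion}. Springer, 1993.

\bibitem{BS} M. Bre\v{s}ar and P. \v{S}emrl, ``On locally linearly dependent operators and derivations,'' \emph{Trans. Amer. Math. Soc.}, vol. 351, 1999.

\bibitem{FS} J. Fliege and B. F. Svaiter, ``Steepest descent methods for multicriteria optimization,'' \emph{Math. Methods Oper. Res.}, vol. 51, 2000.

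\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.

\bibitem{HornQ} B. K. P. Horn, ``Closed-form solution of absolute orientation using unit quaternions,'' \emph{J. Opt. Soc. Amer. A}, vol. 4, no. 4, 1987.

\bibitem{BB} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol. 39, no. 1, 2000.

\end{thebibliography}

\end{document}
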